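# The CombSketch for Linear-Time Norm Estimation of Bosonic Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical simulators of bosonic circuits store an $n$-mode state as a sum of $\chi$ Gaussian states and obtain probabilities as squared norms of such sums. The exact formula uses $\chi^2$ overlaps. The known estimators that are linear in $\chi$ use random Gaussian test states, and we prove that any such estimator needs more than $2^n$ of them. We give two relative-error algorithms that are polynomial in $n$. The first adapts the GaussianSketch of Phillips and Tai. When the terms share a covariance matrix, as for cat states, GKP states and coherent-state decompositions, its time is linear in $\chi$ and polylogarithmic in both the energy and the amount of cancellation. The second allows arbitrary Gaussian terms and is nearly linear in $\chi+\xi$, where $\xi$ is the extent of the decomposition.

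## 1 Introduction

Many quantum circuits are simulated by writing the state as a sum of $\chi$ simple states. Gates act on each term separately, so their cost is linear in $\chi$. The bottleneck is measurement: a probability is the squared norm of a sum, and expanding it gives $\chi^2$ inner products.

For sums of stabilizer states [5] and of fermionic Gaussian states [6], Bravyi and Gosset removed this bottleneck. They average the squared overlaps with polynomially many random simple states and obtain relative error in time linear in $\chi$. Since $\chi$ is usually exponential in the size of the circuit, this halves the exponent of the simulation.

Dias and König [11] and Hahn, Takagi, Ferrini and Yamasaki [13] sought the same speedup for bosons, using random coherent states as test states. The number of test states then grows exponentially with the number of modes, which can exceed the factor $\chi$ being saved. This leaves the following problem.

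> Can the norm of a superposition of bosonic Gaussian states be estimated to relative error in time linear in its rank or its extent, and polynomial in the number of modes?

**Gaussian superpositions and the kernel distance.** A *Gaussian vector* on $n$ modes is a function
$$g(x)=\exp\left(-\tfrac12x^TAx+b^Tx+\kappa\right)\in L^2(\mathbb R^n),$$
where $A$ is complex symmetric, $\operatorname{Re}A\succ0$, $b\in\mathbb C^n$ and $\kappa\in\mathbb C$. It is a *Gaussian state* if $\|g\|=1$. The matrix $A$ and the covariance matrix of $g$ determine each other. A Gaussian state is a *product* if $A$ is diagonal, and *coherent* if $A=I$. Its *energy* is $\int(|x|^2|g|^2+|\nabla g|^2)\ge n$.

For Gaussian states $g_j$ and complex coefficients $c_j$, write
$$\Psi=\sum_{j=1}^\chi c_jg_j,\qquad W=\sum_j|c_j|,\qquad \xi=\frac{W^2}{\|\Psi\|^2}\ge1 .$$
We call $\chi$ the rank and $\xi$ the extent of this decomposition. The extent measures how much the terms cancel.

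Phillips and Tai [18] faced the same cancellation in the Gaussian kernel distance between point sets. They factor the feature vector over the coordinates, truncate each factor, and apply the recursive tensor sketch of Ahle et al. [1]. The sketch is linear, so its random error is proportional to the norm that remains *after* cancellation. Only the truncation error is additive, and that error is cheap to reduce. Our starting point is that their factor $\big(e^{-x^2}(\sqrt2x)^k/\sqrt{k!}\big)_{k\ge0}$ is the coherent state of amplitude $\sqrt2x$, written in the photon-number basis.

**Our Results.** As in [11], we count arithmetic operations over the reals. Elementary functions, rounding, and uniform or normal samples also have unit cost.

The CombSketch is a data-oblivious random map $G$ from product Gaussian states of energy at most $E$ to $\mathbb C^m$, with $m=O(n/\varepsilon^2)$. With probability at least $9/10$,
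$$\Big|\,\big\|\textstyle\sum_jc_jG(g_j)\big\|^2-\|\Psi\|^2\Big|\le\varepsilon\|\Psi\|^2+\alpha W^2 ,$$
and each $G(g_j)$ takes time $O\big(\frac{n^2}{\varepsilon^2}\log\frac{2nE}{\varepsilon\alpha}\big)$ (Theorem 5). The Taylor truncation of [18] would cost a polynomial in $E$, and squeezing gates can make $E$ exponential in the circuit size. We instead test each mode against random combs, whose overlaps with Gaussians can be computed in logarithmic time.

For terms with any common covariance matrix, this gives pure relative error in time $O(n^3)+\tilde O(\chi n^2/\varepsilon^2)$ (Corollary 7). Here $\tilde O$ hides factors polylogarithmic in $n$, $E$, $\xi$ and $1/\varepsilon$.

For arbitrary covariances we use a different method, rejection sampling on a tree of terms. It gives relative error in expected time $O\big(\chi n^3+\frac{n^2}{\varepsilon^2}(\chi+\xi\log2\chi)\big)$, with no energy bound (Theorem 8).

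Up to logarithmic factors, this answers the question for the extent in general, and for the rank when the terms are products or share a covariance. We do not obtain time linear in $\chi$ when the covariances are unrelated and also $\xi\gg\chi$.

**Implications.** For Gaussian circuits on inputs with a common covariance, we estimate the density of any measurement outcome, however atypical, in time linear in the rank. For arbitrary inputs, we sample adaptive Gaussian circuits exactly in time nearly linear in $\chi+\xi$. We also estimate detection probabilities of $N$ lossy, partially distinguishable photons in time $2^N$ times a polynomial, where the standard exact formula has about $4^N$ terms [20].

### 1.1 Comparison to Other Work on Norm Estimation

**Gaussian test states.** Hahn et al. [13, Eqs. (76)–(77)] use on the order of $(\bar N/2\pi\varepsilon)^n/\varepsilon^2$ coherent test states, where $\bar N$ is the mean photon number.

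The first arXiv version of [11, Theorem 2.2] states a bound that is polynomial in $n$, linear in the energy, and restricted to typical outcomes. Its estimator also averages squared overlaps with random coherent states. Theorem 12 in the appendix shows that every estimator of this form needs more than $2^n$ test states, already at energy $O(n^2)$. We therefore read that bound as one for fixed $n$. Theorem 12 is related to the nonexistence of exact Gaussian 2-designs [3].

Other recent algorithms estimate mean values to additive error [16] or propagate coherent-state superpositions through Kerr circuits [12]. We know of none with the guarantees above.

**Designs and tensor sketches.** Random quadratic phases are a standard source of fourth-moment bounds. They are used for stabilizer norm estimation [4] and for one-mode bosonic designs [14]. Conrad et al. [9] show that random $n$-mode GKP states form a 2-design. However, their overlaps with Gaussians are $n$-dimensional theta series, for which no polynomial-time algorithm is known. Our combs are one-mode GKP states. Multiplying $n$ independent comb overlaps would give variance exponential in $n$, and the recursion of [1] avoids this. Related tensor-train sketches appear in [8].

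**Sampling from linear combinations.** Tang's rejection sampler [19] reads all $\chi$ terms in every trial, and with optimal weights it needs $\xi$ trials on average. We replace the product $\chi\xi$ by nearly a sum, by rejecting most trials early. Maintaining an exact sample through a sequence of intermediate states is in the spirit of Bravyi, Gosset and Liu [7].

## 2 The CombSketch and its Properties

We first recall the map that merges two sketches, and then define the leaves.

**The TensorSketch.** Let $H,H':\mathbb Z_m\to\mathbb Z_m$ be uniformly random functions, and let $\sigma_a,\sigma'_b$ be uniform on the complex unit circle, all independent. For $w\in\mathbb C^m\otimes\mathbb C^m$ put
$$(Tw)_r=\sum_{a,b:\ H(a)+H'(b)=r}\sigma_a\sigma'_b\,w_{ab}.$$
This is the sketch of Pagh [17] with complex signs. The vector $T(u\otimes v)$ is a cyclic convolution, so it takes time $O(m\log m)$.

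**The combs.** Let $\theta_r,\varphi_r$, for $r\in\mathbb Z_m$, be independent and uniform in $[0,1]$. For an absolutely summable sequence $(u_k)_{k\in\mathbb Z}$ put
$$(Cu)_r=\frac1{\sqrt m}\sum_{k\in\mathbb Z}u_k\,e^{2\pi i(\theta_rk^2+\varphi_rk)} .$$
For a spacing $h>0$ and a function $f$ on $\mathbb R^d$, let $Df=(h^{d/2}f(hk))_{k\in\mathbb Z^d}$. The map $D$ is linear and respects tensor products.

**The CombSketch.** Fix any binary tree whose $n$ leaves are the modes. Place an independent copy $C_i$ of $C$ at each leaf, and an independent copy of $T$ at each of the $n-1$ internal nodes. The internal nodes compose to a linear map $\mathcal T:(\mathbb C^m)^{\otimes n}\to\mathbb C^m$. Put
$$S=\mathcal T\circ(C_1\otimes\cdots\otimes C_n).$$

For a product $g=g^{(1)}\otimes\cdots\otimes g^{(n)}$ of one-mode Gaussian states, we have $SDg=\mathcal T(u_1\otimes\cdots\otimes u_n)$ with $u_i=C_iDg^{(i)}$. Each coordinate of $u_i$ is an infinite series. Let $\tilde u_i$ be the result of truncating these series as in Lemma 4 below, with parameter $s$. The CombSketch with parameters $m,h,s$ is
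$$G(g)=\mathcal T(\tilde u_1\otimes\cdots\otimes\tilde u_n).$$
It is evaluated from the leaves up, with one convolution per internal node.

### 2.1 Concentration Bounds for the CombSketch

All arrays below are absolutely summable, and $\|\cdot\|$ is their $\ell_2$ norm. Call a random linear map $R$ a *$\gamma$-sketch* if, for every fixed $u$,
$$\mathbb E\|Ru\|^2=\|u\|^2\qquad\text{and}\qquad\mathbb E\|Ru\|^4\le(1+\gamma)\|u\|^4 .$$
The arguments for $T$ and for composition follow [1, 2]. We include them because we need the complex case.

**Lemma 1.** *$C$ is a $(1/m)$-sketch and $T$ is a $(3/m)$-sketch.*

*Proof.* Let $Z=\sum_ku_ke^{2\pi i(\theta k^2+\varphi k)}$. Averaging over $\varphi$ gives $\mathbb E|Z|^2=\|u\|^2$. A term $u_{k_1}u_{k_2}\bar u_{k_3}\bar u_{k_4}$ contributes to $\mathbb E|Z|^4$ only if $k_1+k_2=k_3+k_4$ and $k_1^2+k_2^2=k_3^2+k_4^2$. These equations force $\{k_1,k_2\}=\{k_3,k_4\}$, so $\mathbb E|Z|^4\le2\|u\|^4$. Since $\|Cu\|^2$ is the mean of $m$ independent copies of $|Z|^2$, its variance is at most $\|u\|^4/m$.

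For $T$, view $w$ as a matrix. Then
$$
\begin{aligned}
\|Tw\|^2-\|w\|^2={}&\sum_{a\ne c}\sigma_a\bar\sigma_c\,\mathbf 1[H(a)=H(c)]\,(ww^*)_{ac}
+\sum_{b\ne d}\sigma'_b\bar\sigma'_d\,\mathbf 1[H'(b)=H'(d)]\,(w^*w)_{db}\\
&+\sum_{a\ne c,\ b\ne d}\sigma_a\bar\sigma_c\sigma'_b\bar\sigma'_d\,\mathbf 1[H(a)+H'(b)=H(c)+H'(d)]\,w_{ab}\bar w_{cd}.
\end{aligned}
$$
The monomials in $\sigma,\sigma'$ have mean zero and are orthonormal. Each indicator has mean $1/m$. So the left side has mean zero and second moment at most $(\|ww^*\|_F^2+\|w^*w\|_F^2+\|w\|^4)/m\le3\|w\|^4/m$. ∎

**Lemma 2.** *Let $0<\varepsilon<1$ and $m\ge160n/\varepsilon^2$. For every fixed array $w$ indexed by $\mathbb Z^n$, with probability at least $19/20$,*
$$\big|\|Sw\|^2-\|w\|^2\big|\le\varepsilon\|w\|^2 .$$

*Proof.* If $R$ is a $\gamma$-sketch, so is $R\otimes\mathrm{Id}$. Indeed, $\|(R\otimes\mathrm{Id})w\|^2=\sum_j\|Rw_j\|^2$ over the slices $w_j$ of $w$. This has mean $\|w\|^2$, and by Minkowski's inequality its root mean square is at most $\sqrt{1+\gamma}\sum_j\|w_j\|^2$.

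When independent sketches are composed, their factors $1+\gamma$ multiply, as one sees by conditioning on the first. The map $S$ is a composition of $2n-1$ independent maps, each of the form $C\otimes\mathrm{Id}$ or $T\otimes\mathrm{Id}$. It is therefore a $\gamma$-sketch with $\gamma\le e^{4n/m}-1\le\varepsilon^2/20$. Chebyshev's inequality finishes the proof. ∎

### 2.2 Discretization and Truncation Bounds for the CombSketch

**Lemma 3.** *Let $g_1,\dots,g_\chi$ be product Gaussian states of energy at most $E$. Put $\delta=2h\sqrt E$ and suppose $n\delta\le1$. Then every one-mode factor $f$ has $\|Df\|^2\le1+\delta$, and*
$$\big|\|D\Psi\|^2-\|\Psi\|^2\big|\le2n\delta W^2 .$$

*Proof.* Energy is additive over factors, so each factor has $\|f'\|\le\sqrt E$. A Riemann sum of a function $F$ with spacing $h$ differs from $\int F$ by at most $h\int|F'|$. For two factors $f_1,f_2$ this gives
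$$|\langle Df_1,Df_2\rangle-\langle f_1,f_2\rangle|\le h(\|f_1'\|+\|f_2'\|)\le\delta .$$
Since $|\langle f_1,f_2\rangle|\le1$, multiplying over the modes gives
$$|\langle Dg_j,Dg_k\rangle-\langle g_j,g_k\rangle|\le(1+\delta)^n-1\le2n\delta .$$
Now sum with weights $|c_j||c_k|$. ∎

The grid is far too fine to sum over directly. We use the classical modular reduction of theta series (see, e.g., [10]), in a form that keeps track of the $L^2$ norm.

**Lemma 4.** *Let $f(x)=\exp(\pi i\tau x^2+2\pi izx+\kappa)$ have unit norm in $L^2(\mathbb R)$, and let $\nu=\operatorname{Im}\tau>0$. For $s\ge1$, the sum $\sum_{k\in\mathbb Z}f(k)$ can be computed to additive error $3e^{-s^2}$ in time $O(s+\log(2+1/\nu))$.*

*Proof.* Two operations preserve the form of $f$, its norm, and its sum over $\mathbb Z$.

1. Multiply $f$ by $e^{-\pi iqx(x+1)}$, where $q$ is the integer nearest to $\operatorname{Re}\tau$. This factor has modulus one and equals one on $\mathbb Z$. Afterwards $|\operatorname{Re}\tau|\le1/2$, and $\nu$ is unchanged.
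2. Replace $f$ by its Fourier transform $\hat f(x)=(-i\tau)^{-1/2}\exp(\kappa-\pi i(x-z)^2/\tau)$. The norm is preserved by Plancherel's theorem and the sum by Poisson summation. The parameter $\tau$ becomes $-1/\tau$.

While $\nu<1/2$, apply the first operation and then the second. Between them $|\tau|^2\le1/2$, so the new imaginary part is $\nu/|\tau|^2\ge2\nu$. After $O(\log(2+1/\nu))$ rounds we have $\nu\ge1/2$.

Now $|f(x)|=(2\nu)^{1/4}e^{-\pi\nu(x-x_0)^2}$, where $x_0=-\operatorname{Im}z/\nu$ for the current parameters. For $|x-x_0|\ge1$ this expression decreases in $\nu\ge1/2$, so it is at most $e^{-\pi(x-x_0)^2/2}$. Add up the terms with $|k-x_0|<s$. The omitted terms total at most $2\sum_{l\ge0}e^{-\pi(s+l)^2/2}\le3e^{-s^2}$ in modulus. ∎

## 3 Application to Norm Estimation

**Theorem 5.** *Let $\varepsilon,\alpha\in(0,1)$, $E\ge1$ and $\delta=\alpha/(100n)$. Let $G$ be a CombSketch in which $m$ is the least power of two with $m\ge160n/\varepsilon^2$, and*
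$$h=\frac{\delta}{2\sqrt E},\qquad s=\sqrt{\ln(3/\delta)} .$$
*For any fixed superposition $\Psi=\sum_jc_jg_j$ of product Gaussian states of energy at most $E$, the vector $F=\sum_jc_jG(g_j)$ satisfies*
$$\big|\|F\|^2-\|\Psi\|^2\big|\le\varepsilon\|\Psi\|^2+\alpha W^2$$
*with probability at least $9/10$. Each $G(g_j)$ is computed in time $O\big(\frac{n^2}{\varepsilon^2}\log\frac{2nE}{\varepsilon\alpha}\big)$.*

*Proof.* We first compare $SD\Psi$ with $\Psi$, and then $F$ with $SD\Psi$.

By Lemma 3, $\|D\Psi\|^2$ is within $\alpha W^2/50$ of $\|\Psi\|^2$. By Lemma 2, with probability at least $19/20$,
$$\big|\|SD\Psi\|^2-\|\Psi\|^2\big|\le\varepsilon\|\Psi\|^2+\alpha W^2/25. \tag{1}$$
Since $\|\Psi\|\le W$, this also gives $\|SD\Psi\|\le2W$.

Fix one term $g$. The $r$th coordinate of $u_i$ is $m^{-1/2}\sum_kf(k)$, where
$$f(x)=\sqrt h\,g^{(i)}(hx)\,e^{2\pi i(\theta_rx^2+\varphi_rx)}$$
has unit norm. Lemma 4 therefore gives $\|\tilde u_i-u_i\|\le\delta$. Lemmas 1 and 3 give $\mathbb E\|u_i\|^2\le1+\delta$.

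Expand $\bigotimes_i\tilde u_i-\bigotimes_iu_i$ according to the nonempty set of positions that carry the factor $\tilde u_i-u_i$. The leaves are independent, and $\mathcal T$ is independent of them and preserves squared norms in expectation. So Minkowski's inequality gives
$$\big(\mathbb E\|G(g)-SDg\|^2\big)^{1/2}\le(1+2\delta)^n-(1+\delta)^n\le2n\delta .$$
Summing over the terms, $\|F-SD\Psi\|$ has root mean square at most $\alpha W/50$. By Markov's inequality it is at most $\alpha W/10$ with probability at least $24/25$. If this and (1) both hold, then
$$\big|\|F\|^2-\|SD\Psi\|^2\big|\le\frac{\alpha W}{10}\Big(4W+\frac W{10}\Big)\le\frac{\alpha W^2}2 .$$
Adding (1) proves the error bound. The failure probability is at most $1/20+1/25<1/10$.

For the running time, let $a$ be the parameter $A$ of $g^{(i)}$. The density $|g^{(i)}|^2$ has variance $1/(2\operatorname{Re}a)\le E$. Hence $f$ has $\nu=h^2\operatorname{Re}a/(2\pi)\ge h^2/(4\pi E)$. Each of the $nm$ leaf coordinates thus costs $O(\log(E/\delta))$, and each internal node costs $O(m\log m)$. ∎

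Terms with a common covariance may be highly entangled, but one change of frame turns all of them into products. Matrix norms without a subscript are operator norms.

**Lemma 6.** *Suppose the Gaussian states $g_1,\dots,g_\chi$ share the matrix $A$. There is a unitary $V$ such that each $Vg_j$ is a coherent state of energy at most $n+\|(\operatorname{Re}A)^{-1}\|\,|b_j|^2$. All the $Vg_j$ can be computed in time $O(n^3+\chi n^2)$.*

*Moreover, any Gaussian state of energy at most $E$ has $\|A\|\le2E$, $\|(\operatorname{Re}A)^{-1}\|\le2E$ and $|b|\le3E^{3/2}$.*

*Proof.* Choose a real matrix $B$ with $B^T(\operatorname{Re}A)B=I$, and set
$$(Vf)(x)=|\det B|^{1/2}\,e^{\frac i2(Bx)^T(\operatorname{Im}A)(Bx)}f(Bx).$$
Then $Vg_j$ has matrix $I$ and linear part $B^Tb_j$, so its energy is $n+|B^Tb_j|^2$. The first claim follows from $BB^T=(\operatorname{Re}A)^{-1}$.

For the second, write $b=Aq+ip$ with $q,p$ real. The energy equals
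$$|q|^2+|p|^2+\tfrac12\|B\|_F^2+\tfrac12\|AB\|_F^2 .$$
So $|q|,|p|\le\sqrt E$ and $\|B\|,\|AB\|\le\sqrt{2E}$. Since $B^{-1}=\operatorname{Re}(AB)^T$, also $\|B^{-1}\|\le\sqrt{2E}$. The three bounds follow, using $A=(AB)B^{-1}$. ∎

**Corollary 7.** *Let $\Psi\ne0$ be a superposition of $\chi$ Gaussian states of energy at most $E$, which are all products or all have the same covariance. With probability at least $9/10$, we obtain a $(1\pm\varepsilon)$-approximation of $\|\Psi\|^2$ in time $O(n^3)+\tilde O(\chi n^2/\varepsilon^2)$. The algorithm does not need to know $\xi$.*

*Proof.* By Lemma 6 we may assume that the terms are products, at the price of replacing $E$ by $O(E^4)$.

In round $i=0,1,\dots$ put $\lambda_i=2^{-2^i}$. Let $X_i$ be the median of $O(i+1)$ independent estimates from Theorem 5, with parameters $\varepsilon/2$ and $\alpha=\varepsilon\lambda_i/8$. Round $i$ can be made to fail with probability at most $2^{-i}/20$, so all rounds are accurate with probability at least $9/10$.

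Return the first $X_i$ that is at least $\lambda_iW^2$. In that round accuracy implies $\lambda_iW^2\le2\|\Psi\|^2$, so the additive error is at most $\varepsilon\|\Psi\|^2/4$. Accuracy also forces a stop once $\lambda_i\le1/(3\xi)$. Thus every round performed has $\log(1/\lambda_i)=O(\log3\xi)$. ∎

**Using a tree of terms for arbitrary covariances.** With unrelated covariances there may be no frame in which all terms factor. We then place the terms, rather than the modes, at the leaves of the tree.

**Theorem 8.** *Let $\Psi\ne0$ be any superposition of $\chi$ Gaussian states. After $O(\chi n^3)$ preprocessing:*

1. *An exact sample from the density $|\Psi|^2/\|\Psi\|^2$ takes expected time $O(n^2(\chi+\xi\log2\chi))$.*
2. *A $(1\pm\varepsilon)$-approximation of $\|\Psi\|^2$, correct with probability at least $9/10$, takes expected time $O(n^2\varepsilon^{-2}(\chi+\xi\log2\chi))$.*

*Proof.* Compute a Cholesky factorization of each $\operatorname{Re}A_j$. Evaluating $g_j(x)$ and sampling from $|g_j|^2$ then cost $O(n^2)$ each.

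Discard zero coefficients. Split each vector $(\chi/W)c_jg_j$ into $\lceil\chi|c_j|/W\rceil$ equal pieces. There are at most $2\chi$ pieces, each of norm at most one. Pad them with zero vectors to a list $f_1,\dots,f_L$, where $L$ is the power of two in $[2\chi,4\chi)$. Place this list in uniformly random order at the leaves of a complete binary tree.

Let $\mu_v$ be the average of the vectors below a node $v$. At the root,
$$\mu_{\rm root}=\frac{\chi}{LW}\Psi,\qquad\rho:=\|\mu_{\rm root}\|^2=\frac{\chi^2}{L^2\xi}\ge\frac1{16\xi}.$$

A *trial* picks a uniformly random leaf $i$. With probability $\|f_i\|^2$ it passes that leaf and draws $x$ from $|f_i|^2/\|f_i\|^2$. It then climbs towards the root, keeping $x$ fixed. It passes a node $v$ with children $v',v''$ with probability
$$\frac{2|\mu_v(x)|^2}{|\mu_{v'}(x)|^2+|\mu_{v''}(x)|^2},$$
which is at most one because $\mu_v=(\mu_{v'}+\mu_{v''})/2$. The trial ends at the first node it fails to pass, and succeeds if it passes the root.

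Fix the order of the leaves. We claim that a trial passes a node $v$ of height $t$, holding the point $x$, with density
$$\frac{2^t}{L}|\mu_v(x)|^2. \tag{2}$$
This holds at the leaves. By induction, the density of arriving at $v$ is $\frac{2^{t-1}}L(|\mu_{v'}(x)|^2+|\mu_{v''}(x)|^2)$, and multiplying by the passing probability gives (2). So for every order a trial succeeds with probability exactly $\rho$, and a successful $x$ has density $|\Psi|^2/\|\Psi\|^2$.

The step at height $t\ge1$ needs at most $2^t$ evaluations. By (2), the probability of reaching that step is the average of $\|\mu_v\|^2$ over the nodes of height $t-1$. Over the random order, such a $\mu_v$ is the mean of $k=2^{t-1}$ vectors drawn without replacement. Hence
$$\mathbb E\|\mu_v\|^2=\rho+\frac{L-k}{k(L-1)}\Big(\frac1L\sum_i\|f_i\|^2-\rho\Big)\le\rho+\frac1k .$$
The expected number of evaluations per trial is therefore at most
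$$\sum_{t=1}^{\log_2L}2^t(\rho+2^{1-t})\le2L\rho+2\log_2L .$$

Run trials until $K$ of them succeed. Apply Wald's identity for each fixed order and then average, using that $\rho$ does not depend on the order. The expected number of evaluations and samples is $O(K(\chi+\xi\log2\chi))$. Taking $K=1$ proves the first claim.

The number $Y$ of trials has mean $K/\rho$ and variance at most $K/\rho^2$. For $K=\lceil40/\varepsilon^2\rceil$, Chebyshev's inequality gives $|Y\rho/K-1|\le\varepsilon/2$ with probability at least $9/10$. In that event $(LW/\chi)^2K/Y$ lies in $(1\pm\varepsilon)\|\Psi\|^2$. ∎

The proof uses only that the unit vectors $g_j$ can be evaluated and sampled. It therefore also applies in the sample-and-query model of [19].

## 4 Extensions and Simulation Implications

We use one result of Dias and König [11, Section 4]. The image of a Gaussian state under a displacement, phase shift, beam splitter or one-mode squeezer can be computed, including its phase, in time $O(n^3)$. The new covariance depends only on the old covariance and the gate.

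We state our results for homodyne measurements, which read some coordinates of $x$. A heterodyne measurement reduces to these by adding a vacuum mode, a beam splitter and a phase shift.

### 4.1 Gaussian Circuits with Non-Gaussian Inputs

Apply $\ell\ge1$ gates to a unit vector with a $\chi$-term decomposition, and let $\Psi=\sum_jc_jg_j$ be the result. The gates do not change $W$ or $\xi$. Measuring the first $k<n$ modes gives the outcome $y\in\mathbb R^k$ with density $p(y)=\|\Psi(y,\cdot)\|^2$. The slice $\Psi(y,\cdot)$ is again a superposition of $\chi$ Gaussian states, and its extent is
$$\xi(y)=\frac1{p(y)}\Big(\sum_j|c_j|\,\|g_j(y,\cdot)\|\Big)^2 .$$

**Corollary 9.** *Suppose the input terms share a covariance matrix, and the $g_j$ have energy at most $E$. For every $y$ with $p(y)>0$, with probability at least $9/10$ we obtain a $(1\pm\varepsilon)$-approximation of $p(y)$ in time*
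$$\chi\cdot\operatorname{poly}\big(\ell,\ n,\ 1/\varepsilon,\ \log(2+E+|y|+W^2/p(y))\big).$$

*Proof.* The $g_j$ share a matrix $A$. Their slices share the block $A_{22}$ and have linear parts $b_{j,2}-A_{21}y$. We have $\|(\operatorname{Re}A_{22})^{-1}\|\le\|(\operatorname{Re}A)^{-1}\|$, so Lemma 6 maps the normalized slices to coherent states of energy polynomial in $E$ and $|y|$.

The density $|g_j|^2$ has covariance $(2\operatorname{Re}A)^{-1}\succeq I/(4E)$. Its marginal $\|g_j(y,\cdot)\|^2$ is therefore at most $E^{k/2}$. Thus $\xi(y)\le E^{k/2}W^2/p(y)$, and Corollary 7 applies. ∎

This covers tensor products of cat states, GKP states written as finitely many peaks of equal width, and arbitrary finite superpositions of coherent states. Exponentially large energy and exponentially unlikely outcomes cost only polynomial factors.

**Corollary 10.** *For an input with arbitrary Gaussian terms:*

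1. *The density $p(y)$ can be approximated within $1\pm\varepsilon$, with probability at least $9/10$, in expected time whose average over $y\sim p$ is $O(\ell\chi n^3+n^2\varepsilon^{-2}(\chi+\xi\log2\chi))$.*
2. *The outcomes of any adaptive sequence of $\ell$ gates and measurements can be sampled exactly in expected time $O(\ell n^3(\chi+\xi\log2\chi))$, not counting the classical control.*

*Proof.* By Minkowski's inequality,
$$\int p(y)\,\xi(y)\,dy\le\int\Big(\sum_j|c_j|\,\|g_j(y,\cdot)\|\Big)^2dy\le W^2=\xi .$$
The first claim follows by applying Theorem 8 to the slice.

For the second, simulate each measurement by drawing a full sample $x$ with Theorem 8, reporting the measured coordinates, and passing to the slice. The number of terms never grows. By the displayed inequality and induction, neither does the expected extent. ∎

### 4.2 Lossy and Partially Distinguishable Photons

Suppose $N$ photons enter distinct ports of a linear-optical network with $M\ge N$ ports. Photon $i$ has an arbitrary pure internal state $\zeta_i$, which we may take in $\mathbb C^N$. Loss is modelled by extending the network to a unitary $U$ on $2M$ ports. The output is the state
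$$\Phi=\prod_{i=1}^Na^\dagger(v_i)\,|0\rangle,\qquad v_i=Ue_i\otimes\zeta_i ,$$
on $n=2MN$ modes. Here $a^\dagger(v)$ creates a photon in the mode $v$, and the $v_i$ are orthonormal.

A *detection event* specifies, for each port $k$, a set $J_k\subseteq\{0,\dots,N\}$ of accepted photon counts. This includes number-resolving detectors, threshold detectors and unobserved ports.

**Corollary 11.** *Let $\varepsilon,\alpha\in(0,1)$. The probability $p$ of any detection event can be estimated to within $\varepsilon p+\alpha$, with probability at least $9/10$, in time $2^N\operatorname{poly}(M,1/\varepsilon,\log(2/\alpha))$.*

*Proof.* We use a coherent-state decomposition as in Marshall and Anand [15]. Write $|\beta\rangle=e^{-|\beta|^2/2}e^{a^\dagger(\beta)}|0\rangle$, put $t^2=\alpha/(10N)$, and let
$$\Phi_t=\prod_i\frac{\sinh(t\,a^\dagger(v_i))}{t}|0\rangle
=\frac{e^{Nt^2/2}}{(2t)^N}\sum_{\sigma\in\{\pm1\}^N}\Big(\prod_i\sigma_i\Big)\,\Big|\,t\textstyle\sum_i\sigma_iv_i\Big\rangle .$$
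The $N$-photon component of $\Phi_t$ is $\Phi$, and $\|\Phi_t\|^2=(\sinh(t^2)/t^2)^N\le e^{Nt^4/6}$. Hence $\|\Phi_t-\Phi\|\le\alpha/10$.

Let $\hat N_k$ count the photons in port $k$. Let $\Pi_k$ project onto counts congruent modulo $N+1$ to an element of $J_k$, and put $\Pi=\bigotimes_k\Pi_k$. Then $p=\|\Pi\Phi\|^2$, so $\big|\|\Pi\Phi_t\|^2-p\big|\le\alpha/4$. Fourier inversion gives
$$\Pi_k=\sum_{r=0}^N\lambda_{k,r}\,e^{2\pi ir\hat N_k/(N+1)},\qquad|\lambda_{k,r}|\le1 .$$
Each exponential only rotates the coherent amplitudes in port $k$. So $\Pi\Phi_t$ is a superposition of coherent states of energy at most $n+1$, with total weight at most $\bar W=t^{-N}(N+1)^{2M}$.

Apply Theorem 5 with additive parameter $\alpha/(2\bar W^2)$. The total error is at most $\varepsilon(p+\alpha/4)+\alpha/2+\alpha/4\le\varepsilon p+\alpha$. Also $\log\bar W$ is polynomial in $M$ and $\log(2/\alpha)$.

It remains to evaluate the sketch without listing all the terms. Choose the tree so that the $N$ modes of each port form a subtree. For a fixed $\sigma$, the projected vector is a tensor product over the ports of sums of $N+1$ coherent states. Every internal node is bilinear, so we may form each such sum at the root of its port's subtree and then continue upwards. This takes polynomial time for each of the $2^N$ choices of $\sigma$. ∎

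For a single lossless, number-resolved outcome, the exponent $2^N$ can also be obtained by applying [1] directly to Ryser's formula.

## A Gaussian Test States Require Exponentially Many Samples

The test vectors below may be squeezed, entangled, arbitrarily weighted, and dependent on one another. We assume only that their joint distribution does not depend on the input state.

**Theorem 12.** *There is an absolute constant $C_0$ with the following property. Let $R_1,\dots,R_m$ be random Gaussian vectors on $n$ modes. Suppose that for every coherent state $g$ of energy at most $C_0n^2$,*
$$\Pr\Big[\tfrac12\le\sum_{i=1}^m|\langle R_i,g\rangle|^2\le2\Big]\ge\tfrac9{10}.$$
*Then $m>2^n$.*

*Proof.* Let $g_y$ be the coherent state centred at the phase-space point $y\in\mathbb R^{2n}$. Its energy is $n+|y|^2$. The Gaussian overlap formula [11, Eq. (23)] gives $|\langle R_i,g_y\rangle|^2=e^{X_i(y)}$, with
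$$X_i(y)=\kappa_i-(y-d_i)^TM_i(y-d_i),\qquad M_i=(\Gamma_i+I)^{-1}.$$
Here $\Gamma_i$ and $d_i$ are the covariance and displacement of $R_i/\|R_i\|$, and $\kappa_i$ is real. The eigenvalues of a pure-state covariance matrix come in reciprocal pairs. So $0\prec M_i\preceq I$, and at least $n$ eigenvalues of $M_i$ are at least $1/2$.

Suppose $m\le2^n$. Put $t=103n$ and $\sigma=200t/\sqrt n$. Draw $y\sim\mathcal N(0,\sigma^2I)$ and $v\sim\mathcal N(0,I)$, independently of each other and of the $R_i$. Both $\mathbb E|y|^2$ and $\mathbb E|y+v|^2$ are $O(n^2)$. For large enough $C_0$, Markov's inequality shows that each of $g_y$ and $g_{y+v}$ obeys the energy bound with probability at least $0.99$. Each therefore receives an estimate in $[1/2,2]$ with probability at least $0.89$.

If $|M_i(y-d_i)|\le t$, then the projection of $y-d_i$ onto the top $n$ eigenvectors of $M_i$ has length at most $2t$. An $n$-dimensional ball of radius $r$ has volume at most $(2\pi e/n)^{n/2}r^n$. So this event has probability at most
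$$\Big(\frac{2t\sqrt e}{\sigma\sqrt n}\Big)^n\le60^{-n},$$
and it occurs for some $i$ with probability at most $1/30$. Hence, with probability at least $0.85$, some index $i$ satisfies
$$X_i(y)\ge-\ln(2m)\qquad\text{and}\qquad|M_i(y-d_i)|>t .$$

Condition on $y$ and the test vectors, and fix such an $i$. Then
$$X_i(y+v)\ge X_i(y)-2v^TM_i(y-d_i)-|v|^2 .$$
The term $-2v^TM_i(y-d_i)$ is a centred normal variable with standard deviation above $2t$, so it exceeds $t$ with probability at least $0.3$. Also $|v|^2\le100n$ with probability at least $0.98$. When both events occur,
$$X_i(y+v)\ge3n-(n+1)\ln2>\ln2 .$$
Thus the estimate for $g_{y+v}$ exceeds $2$ with probability at least $0.85\cdot0.28>0.11$, a contradiction. ∎
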